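# Label Smoothing Is Activation Decay When Classes Outnumber Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of classes, a wide network trained with cross-entropy stays in the Neural Tangent Kernel (NTK) regime if it is regularized toward its initialization or if its labels are smoothed. We ask whether both remedies survive when the number of classes $K$ grows with the width $n$. Regularization does, but label smoothing reverses its role. Once $K$ is of order $n$, smoothing ends lazy training at a time of order $n$, whereas the same network with one-hot labels stays lazy until time $\exp(n^{1/6})$. A regularizer of strength $\beta$ prevents this exactly when $n\beta\to\infty$. For $K\gg n$ we identify the dynamics that replace the kernel regime: the hidden layers follow gradient flow on the squared norm of the last hidden activations, whatever the labels are. This holds on an initial time interval of order $n$ at every depth, and on every such interval for one hidden layer. For a shallow tanh network on affinely spanning inputs, the features collapse and the NTK becomes that of an affine model.

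## 1 Introduction

A wide network in NTK parametrization can fit its training data while its parameter-Jacobian barely moves (Jacot et al., 2018; Lee et al., 2019). Cross-entropy with one-hot labels eventually violates this picture, since the logits diverge (Yu et al., 2025). Plenk et al. (2026) give two ways to restore it for all time: penalize the distance to initialization, or give every class positive target probability, as label smoothing does.

Their theorems keep the number of classes fixed as the width grows. In language modeling and extreme classification, however, there are far more classes than neurons in a layer. This raises the question of whether the two remedies remain interchangeable.

A heuristic suggests that they do not. Suppose the target spreads mass $\varepsilon$ over the wrong classes. Once the correct logit is fitted, the remaining loss at an input is
$$
\varepsilon\big(\log \operatorname{avg}_k e^{z_k}-\operatorname{avg}_k z_k\big),
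$$
with averages over the wrong classes. For a Gaussian last layer and normalized features $\psi$, this is about $\varepsilon\|\psi\|^2/2$. The last layer needs time of order $K$ to flatten all these logits. The hidden layers can shrink $\psi$ in time of order $n$, so for $K\gg n$ they act first.

The difficulty is that this Gaussian average is not uniform in $\psi$. A change of size $O(\log K/\sqrt n)$ in $\psi$ can make one class dominate the sum. The features move much further than that, and they are trained through the same random matrix. Our proof therefore compares the network with a trajectory that is independent of the last layer, and controls the difference by relative entropy.

We prove the following.

- Regularized training stays lazy, and one-hot training stays lazy for a stretched-exponential time, even when $K$ far exceeds $n$.
- With label smoothing, training is lazy up to a time $T_n=O(n)$ if and only if $\min(T_n,K,1/\beta)=o(n)$.
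- For $K\gg n$, label smoothing acts as activation decay. For one hidden layer this gives the evolving kernel explicitly, and an example in which the linearized model predicts the wrong probabilities.

## 2 Preliminaries

### 2.1 Wide neural networks with many outputs

Consider $L$ hidden layers of width $n$ in NTK parametrization:
$$
\psi^0(x)=\tilde x:=(x/\sqrt d,\,1),\qquad u^l=A^l\psi^{l-1},\qquad \psi^l=(\phi(u^l)/\sqrt n,\,1),\qquad f_\theta(x)=A\psi^L(x)\in\mathbb R^K .
$$
Here $A^l=(W^l,b^l)$ contains the weights and biases of layer $l$. We write $\vartheta=(A^1,\dots,A^L)$, $\theta=(\vartheta,A)$, $\psi=\psi^L$, and $A_k$ for the rows of $A$. All parameters start as independent standard Gaussians. The activation $\phi$ is $C^2$ and non-polynomial, with $\phi'$ and $\phi''$ bounded.

The last-layer kernel is $\hat{\mathcal K}(x,x')=\langle\psi(x),\psi(x')\rangle$. The empirical NTK $\hat\Theta(x,x)\in\mathbb R^{K\times K}$ equals $\hat{\mathcal K}(x,x)I_K$ plus a positive semidefinite matrix of rank at most $n$. Hence
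$$
\lambda_{\min}\big(\hat\Theta(x,x)\big)=\hat{\mathcal K}(x,x)\qquad\text{if }K>n. \tag{1}
$$

**Assumption 1.** The depth, the activation, the distinct training inputs $x_1,\dots,x_N\in\mathbb R^d$, and a finite set $\mathcal X$ containing them are fixed. The NNGP matrix, which is the limit of $(\hat{\mathcal K}(x_i,x_j))_{ij}$ at initialization, is positive definite. The number of classes satisfies $K\to\infty$ and $\log K\le n^{1/6}$.

This assumption is in force throughout; see Carvalho et al. (2025) on positive definiteness. We put $\Lambda=\log(nK)$.

### 2.2 The training loss and its gradient flow

For labels $y_i$ and a fixed $\varepsilon\in[0,1)$, the target $p_i$ gives mass $1-\varepsilon$ to $y_i$ and mass $\varepsilon/(K-1)$ to each other class. Write $z_i=f_\theta(x_i)$, $s_i=\operatorname{smx}(z_i)$ for its softmax, and $r_i=s_i-p_i$. Up to a constant, the regularized cross-entropy is
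$$
\mathcal L(\theta)=\mathcal C(z)+\tfrac\beta2\|\theta-\theta_0\|^2,\qquad \mathcal C(z)=\sum_{i=1}^N \mathrm{KL}(p_i\,\|\,s_i).
$$
The function $\mathcal C$ is convex with $\nabla_{z_i}\mathcal C=r_i$. We train by $\dot\theta_t=-\nabla\mathcal L(\theta_t)$. The linearization of $f$ at $\theta_0$, trained in the same way, is denoted by $f^{\rm lin}_t$.

We call training *lazy up to time* $T_n$ if
$$
\sup_{t\le T_n}\ \max_{x\in\mathcal X,\ k\le K}\ \|\nabla_\theta f_{\theta_t}(x)_k-\nabla_\theta f_{\theta_0}(x)_k\|\to0\quad\text{in probability.}
$$
In that case every entry of the NTK is asymptotically constant.

A statement with constants $C,c>0$ holds *with high probability* if, for every $\delta>0$, the constants can be chosen independently of $n$, $K$ and time so that it holds with probability $1-\delta$ for large $n$. Terms $o(1)$ tend to zero in probability, uniformly over the times considered.

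## 3 Theoretical results on lazy training

### 3.1 Parameter regularization and one-hot labels

A large number of classes does not by itself end the lazy regime.

**Theorem 3.1.**

(a) *Fix $\beta>0$. For arbitrary target distributions, training is lazy for all time, and with high probability*
$$
\sup_{t\ge0}\ \max_{x\in\mathcal X}\|f_{\theta_t}(x)-f^{\rm lin}_t(x)\|_\infty\le C\sqrt{\Lambda/n}.
$$

(b) *For $\beta=0$ and one-hot labels, training is lazy up to time $\exp(n^{1/6})$.*

The proof is in Appendix B. It rests on the bound $\|r_i\|_1\le2$, which does not depend on $K$.

### 3.2 Label smoothing

Define the activation energy
$$
Q(\vartheta):=\frac1{2n}\sum_{i=1}^N\|\phi(u^L(x_i))\|^2=\frac12\sum_{i=1}^N\big(\hat{\mathcal K}(x_i,x_i)-1\big).
$$

**Theorem 3.2.** *Let $\varepsilon>0$, $\beta=\beta_n\ge0$ and $T_n=O(n)$. Training is lazy up to time $T_n$ if and only if*
$$
\min(T_n,\ K,\ 1/\beta)=o(n).
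$$
*Moreover, suppose $\min(K,1/\beta)\ge\gamma n$ for a fixed $\gamma>0$. Then with high probability $\kappa_n:=n\|\nabla Q(\vartheta_0)\|^2\ge c$, and*
$$
\big|Q(\vartheta_{\tau n})-Q(\vartheta_0)+\varepsilon\kappa_n\tau\big|\le C\tau^{3/2}+o(1)\qquad\text{for }0\le\tau\le c. \tag{2}
$$

The proof is in Appendix D. It also shows that $n\beta\to\infty$ gives laziness for all time.

For $K>n$, equations (1) and (2) show that the sum of the smallest eigenvalues of the blocks $\hat\Theta(x_i,x_i)$ drops by a constant in time of order $n$. By Theorem 3.1(b), the smoothing is what causes this drop.

## 4 Connection of label smoothing to activation decay

### 4.1 The limiting dynamics

By *activation decay* we mean the flow
$$
\frac{d}{dt}\bar\vartheta_t=-\varepsilon\nabla Q(\bar\vartheta_t),\qquad \bar\vartheta_0=\vartheta_0. \tag{3}
$$
It involves neither the labels, nor $K$, nor the last layer. Let $\bar\psi_t$ be its features. Let $\pi_y(\psi)$ be the probability vector that gives mass $1-\varepsilon$ to $y$ and divides mass $\varepsilon$ among the classes $k\ne y$ in proportion to $\exp\langle A_{0,k},\psi\rangle$.

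**Theorem 4.1.** *Let $\varepsilon>0$, $\beta=0$ and $K/n\to\infty$. For every depth there is $T>0$ such that, in probability,*
$$
\sup_{t\le Tn}\frac1n\Big(\|\vartheta_t-\bar\vartheta_t\|^2+\|A_t-A_0\|_F^2\Big)\to0,
$$
$$
\frac1n\int_0^{Tn}\big\|\operatorname{smx}(f_{\theta_t}(x_i))-\pi_{y_i}(\bar\psi_t(x_i))\big\|_1\,dt\to0\qquad(i=1,\dots,N).
$$
*For one hidden layer this holds for every $T<\infty$.*

The proof is in Appendix E. By (2), the hidden parameters travel a distance of order $\sqrt n$, so the theorem determines their displacement to leading order. The ratio $K/n$ may diverge arbitrarily slowly.

### 4.2 The evolving kernel for one hidden layer

For $L=1$, the neurons in (3) evolve independently. In the time variable $\tau=t/n$, each is a copy of
$$
\frac{dw_\tau}{d\tau}=-\varepsilon\sum_{i=1}^N(\phi\phi')(\langle w_\tau,\tilde x_i\rangle)\,\tilde x_i,\qquad w_0\sim\mathcal N(0,I_{d+1}). \tag{4}
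$$
Define
$$
\begin{aligned}
\mathcal K_\tau(x,x')&=1+\mathbb E\,\phi(\langle w_\tau,\tilde x\rangle)\phi(\langle w_\tau,\tilde x'\rangle),\\
\Theta_\tau(x,x')&=\mathcal K_\tau(x,x')+\langle\tilde x,\tilde x'\rangle\,\mathbb E\,\phi'(\langle w_\tau,\tilde x\rangle)\phi'(\langle w_\tau,\tilde x'\rangle).
\end{aligned}
$$

**Corollary 4.2.** *In the setting of Theorem 4.1, let $L=1$.*

(a) *Fix $\tau\ge0$, a class $k$, and $x,x'\in\mathcal X$. At time $\tau n$, we have $\hat{\mathcal K}(x,x')\to\mathcal K_\tau(x,x')$ and $\hat\Theta(x,x')_{kk}\to\Theta_\tau(x,x')$ in probability.*

(b) *If $\phi=\tanh$ and the $\tilde x_i$ span $\mathbb R^{d+1}$, then $\mathcal K_\tau\to1$ and $\Theta_\tau(x,x')\to1+\langle\tilde x,\tilde x'\rangle$ as $\tau\to\infty$.*

(c) *If in addition $N>d+1$, there is $c>0$ such that, with probability tending to one,*
$$
\sup_{t\ge0}\ \max_i\big\|\operatorname{smx}(f_{\theta_t}(x_i))-\operatorname{smx}(f^{\rm lin}_t(x_i))\big\|_1\ge c .
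$$

The proof is in Appendix F. Part (c) shows that the approximation theorem of Plenk et al. (2026) for full-support targets does not extend to $K\gg n$, even on the training inputs.

## 5 Related Work

The closest work is Plenk et al. (2026), whose model and objective we use. Theorem 3.1(a) adapts their strong-convexity argument to growing $K$. Theorem 3.1(b) adapts the comparison argument used for binary logistic loss by Ji and Telgarsky (2020) and Taheri et al. (2024). Lauditi et al. (2026) study weight spectra of linear networks whose output dimension is proportional to the width.

Label smoothing (Szegedy et al., 2016) is known empirically to tighten the clusters of last-layer features (Müller et al., 2019). Guo et al. (2025) show that it reduces feature norms at the minimizers of an unconstrained feature model with weight decay, and Beck et al. (2026) study it as a convex logit regularizer. Our result concerns the training path of a nonlinear network, and the shrinkage requires no weight decay.

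Several ingredients come from elsewhere. The Gaussian approximation of the softmax normalizer appears in Arora et al. (2016), and Merity et al. (2017) use activation penalties as explicit regularizers. A slow drift after a fast fitting phase also occurs under label noise (Blanc et al., 2020), though here the training is deterministic. To control (3) at depth $L\ge2$, we use the Master Theorem of Yang and Hu (2021). Bounding response coefficients along a time discretization is an idea from dynamical mean-field theory (Celentano et al., 2021; Bordelon and Pehlevan, 2022).

## 6 Conclusion

Parameter regularization and label smoothing have opposite effects on lazy training when classes outnumber neurons. Smoothing asks the network to erase the random initial logits of every class, and the fastest way to do so is to shrink the features.

Our results keep the training set fixed and use a Gaussian last layer. For depth at least two, we prove the limit only on an initial interval of length proportional to $n$. We also do not determine the predicted label at test inputs, which depends on parameter changes finer than the scale $\sqrt n$.

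## References

- S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.
- A. Beck, Y. Bar Sinai, N. Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 2005.
- B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.
- L. Carvalho, J. Costa, J. Mourão, G. Oliveira. The positivity of the neural tangent kernel. *SIAM J. Math. Data Sci.*, 2025.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
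- L. Guo, G. Andriopoulos, Z. Zhao, Z. Dong, S. Ling, K. Ross. Cross entropy versus label smoothing: a neural collapse perspective. *TMLR*, 2025.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870, 2026.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- S. Merity, B. McCann, R. Socher. Revisiting activation regularization for language RNNs. arXiv:1708.01009, 2017.
- R. Müller, S. Kornblith, G. Hinton. When does label smoothing help? *NeurIPS*, 2019.
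- J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.
- C. Szegedy et al. Rethinking the Inception architecture for computer vision. *CVPR*, 2016.
- H. Taheri, C. Thrampoulidis, A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024, 2024.
- G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522; *ICML*, 2021.
- Z. Yu, S. Tian, G. Chen. Divergence of empirical neural tangent kernel in classification problems. *ICLR*, 2025.

## A Gaussian matrices and the parameter-Jacobian

All bounds in the appendices hold with high probability. Norms are Euclidean for vectors and parameters, and operator norms for linear maps.

### A.1 Gaussian matrices

For $\xi\in\mathbb R^m$ and $M\ge1$, put
$$
|\xi|_*=\inf\Big\{a>0:\frac1m\sum_je^{\xi_j^2/a^2}\le3\Big\},\qquad \operatorname{tail}_M(\xi)=m^{-1/2}\big\|(|\xi|-M)_+\big\|.
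$$
The first is a norm, and the second is $1$-Lipschitz with respect to $m^{-1/2}\|\cdot\|$. If $|\xi|_*\le C$, then $\|\xi\|\le C\sqrt m$ and $\operatorname{tail}_M(\xi)\le Ce^{-cM^2}$.

**Lemma A.1.** *Let $H$ be a standard Gaussian matrix with $q$ columns, let $B$ be deterministic with $\|B\|\le1$, and let $\lambda\ge q$. With probability at least $1-e^{-\lambda}$, every unit vector $\sigma$ satisfies $BH\sigma=\xi+\zeta$ for some $\xi,\zeta$ with $|\xi|_*\le4$ and $\|\zeta\|\le5\sqrt\lambda$.*

*Proof.* The set $E=\{|\xi|_*\le2\}$ is convex. For fixed $\sigma$, the coordinates of $BH\sigma$ are centered Gaussians of variance at most one. Markov's inequality gives $\mathbb P(BH\sigma\notin E)\le\sqrt2/3<1/2$. By Gaussian concentration, $\operatorname{dist}(BH\sigma,E)>\sqrt{6\lambda}$ has probability at most $e^{-3\lambda}$. Take a union bound over a $1/2$-net of the sphere with at most $5^q$ points. The claim follows because the unit ball lies in twice the convex hull of the net. ∎

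We also use the following result.

**Master Theorem** (Yang and Hu, 2021, Theorem 7.4). *Start from independent standard Gaussian vectors in $\mathbb R^n$ and independent $n\times n$ matrices $\mathsf W$ with i.i.d. $\mathcal N(0,1/n)$ entries. Generate a fixed finite list of vectors by multiplying by $\mathsf W$ or $\mathsf W^\top$ and by applying coordinatewise pseudo-Lipschitz maps. These maps may take earlier coordinate averages as parameters.*

*Then coordinate averages of pseudo-Lipschitz functions of the vectors converge almost surely to the corresponding expectations for scalar random variables $Z^x$, one for each vector $x$. Coordinatewise maps act on these variables directly, and*
$$
Z^{\mathsf Wx}=\hat Z^{\mathsf Wx}+\sum_y Z^y\,\mathbb E\frac{\partial Z^x}{\partial\hat Z^{\mathsf W^\top y}}.
$$
*Here $\hat Z^{\mathsf Wx}$ is a centered Gaussian of variance $\mathbb E(Z^x)^2$, and the sum runs over earlier products $\mathsf W^\top y$. The same rule holds with $\mathsf W$ and $\mathsf W^\top$ exchanged.*

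### A.2 Continuity of the Jacobian

Fix $x\in\mathcal X$. Let $D=\sqrt n\,\partial\psi/\partial\vartheta$ and $F^l=\partial u^l/\partial\vartheta$. For a direction $V=(V^1,\dots,V^L)$,
$$
F^1V=V^1\tilde x,\qquad F^lV=V^l\psi^{l-1}+\tfrac1{\sqrt n}W^l\big(\phi'(u^{l-1})\odot F^{l-1}V\big),\qquad DV=(\phi'(u^L)\odot F^LV,\,0).
$$
For $a\in\mathbb R^{n+1}$, define the backpropagated vectors
$$
B^La=(a_1,\dots,a_n),\qquad B^{l-1}a=\tfrac1{\sqrt n}(W^l)^\top\big(\phi'(u^l)\odot B^la\big).
$$
The $l$-th block of $D^\top a$ is $(\phi'(u^l)\odot B^la)(\psi^{l-1})^\top$. A bar denotes evaluation at $\bar\vartheta$, and a subscript $i$ denotes evaluation at $x_i$.

**Lemma A.2.** *Fix $R$. The following holds with probability tending to one, for all $\vartheta,\bar\vartheta$ within $R\sqrt n$ of $\vartheta_0$. Suppose $\|\vartheta-\bar\vartheta\|\le\rho\sqrt n$, and put $\Delta^l=\phi'(u^l)-\phi'(\bar u^l)$. Then $\psi^l,F^l,B^l,D$ have norm at most $C$, and*
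$$
\|\psi^l-\bar\psi^l\|\le C\rho,\qquad\|\Delta^l\|_\infty\le C,\qquad\|\Delta^l\|\le C\rho\sqrt n,
$$
$$
\|(D-\bar D)V\|\le C\rho\|V\|+C\sum_l\|\Delta^l\odot\bar F^lV\|, \tag{5}
$$
$$
\|(D-\bar D)^\top a\|+\sum_l\|(B^l-\bar B^l)a\|\le C\rho\|a\|+C\sum_l\|\Delta^l\odot\bar B^la\|, \tag{6}
$$
$$
\|\Delta^l\odot\bar B^la\|\le CM\rho+C\operatorname{tail}_M(\sqrt n\,\bar B^la). \tag{7}
$$

*Proof.* On this ball $\|A^l\|_{\rm op}\le C\sqrt n$. Induction over the layers gives the norm bounds and $\|u^l-\bar u^l\|\le C\rho\sqrt n$. For (5) and (6), subtract the recursions at $\vartheta$ and $\bar\vartheta$. The factors $W^l/\sqrt n$ and $\psi^l$ change by at most $C\rho$. For the remaining factors use
$$
\phi'(u)\odot g-\phi'(\bar u)\odot\bar g=\phi'(u)\odot(g-\bar g)+\Delta\odot\bar g.
$$
For (7), apply $|g_j|\le M+(|g_j|-M)_+$ to $g=\sqrt n\bar B^la$. ∎

**Lemma A.3.** *If $\rho=\|\theta-\theta_0\|/\sqrt n\le1$, then for all $k$ and $M\ge1$ we have $\|\nabla f_\theta(x)_k\|\le C$ and*
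$$
\|\nabla f_\theta(x)_k-\nabla f_{\theta_0}(x)_k\|\le C\min\big\{\rho\sqrt\Lambda,\ \ M\rho+e^{-cM^2}+\sqrt{\Lambda/n}\big\}.
$$
*In particular, a displacement of $o(\sqrt n)$ implies laziness.*

*Proof.* The gradient is $(n^{-1/2}D^\top A_k,\ e_k\psi^\top)$, and $\max_k\|A_{0,k}\|\le C\sqrt n$. Apply (6) with $\bar\vartheta=\vartheta_0$ and $a=A_{0,k}/\sqrt n$. Since $\bar B^l$ is independent of $A_0$, we have $\max_k\|\bar B^lA_{0,k}\|_\infty\le C\sqrt\Lambda$, which gives the first bound. For the second, use (7) and Lemma A.1 with $q=1$ and $\lambda=2\Lambda$, with a union bound over $k$. ∎

Two consequences will be used repeatedly. First, suppose $\theta_t$ and a fixed $\theta^\circ$ lie within $R\le\sqrt n$ of $\theta_0$. The Taylor remainder of each logit between these points is at most $CR^2\sqrt{\Lambda/n}$. Convexity of $\mathcal C$ and of the regularizer then gives
$$
\frac d{dt}\frac12\|\theta_t-\theta^\circ\|^2\le\mathcal L(\theta^\circ)-\mathcal L(\theta_t)+CR^2\sqrt{\Lambda/n}\,\sum_i\|r_i\|_1. \tag{8}
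$$

Second, the initial feature Gram matrix is bounded below by Assumption 1. So for any $\alpha_1,\dots,\alpha_N$, a change of the last layer alone produces $\theta^\circ$ with
$$
f_{\theta^\circ}(x_i)=f_{\theta_0}(x_i)+\alpha_ie_{y_i},\qquad\|\theta^\circ-\theta_0\|\le C\max_i|\alpha_i|. \tag{9}
$$

## B Proofs for regularization and one-hot labels

*Proof of Theorem 3.1(a).* By Lemma A.3 and $\|r_i\|_1\le2$, the parameter gradient of the cross-entropy has norm at most $C$ within distance $\sqrt n$ of $\theta_0$. Hence $\|\theta_t-\theta_0\|\le C/\beta$ for all $t$, which gives laziness.

On this smaller ball, each logit and its gradient differ from their linearized versions by at most $C\sqrt{\Lambda/n}$. Since $\|\operatorname{smx}(z)-\operatorname{smx}(z')\|_1\le2\|z-z'\|_\infty$, the same bound holds for the gradients of the two objectives. The linearized objective is $\beta$-strongly convex, so
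$$
\frac d{dt}\|\theta_t-\theta^{\rm lin}_t\|\le-\beta\|\theta_t-\theta^{\rm lin}_t\|+C\sqrt{\Lambda/n}.
$$
Thus $\|\theta_t-\theta_t^{\rm lin}\|\le C\sqrt{\Lambda/n}$, and Lemma A.3 gives the bound on the logits. ∎

*Proof of Theorem 3.1(b).* Take $\alpha_i=3n^{1/6}$ in (9). Since $\|f_{\theta_0}(x_i)\|_\infty\le C\sqrt\Lambda$, we get $\mathcal L(\theta^\circ)\le\exp(-n^{1/6})$. For one-hot labels, $\sum_i\|r_i\|_1\le2\mathcal L(\theta_t)$. With $R=Cn^{1/6}$ we have $R^2\sqrt{\Lambda/n}\to0$, so the right side of (8) is at most $\mathcal L(\theta^\circ)$. By continuity, $\|\theta_t-\theta^\circ\|^2\le\|\theta_0-\theta^\circ\|^2+2$ up to time $\exp(n^{1/6})$. Lemma A.3 concludes the proof. ∎

## C Properties of the smoothed loss

From now on $\varepsilon>0$.

### C.1 Features independent of the last layer

Fix a label $y$. Let $\bar\psi_\tau$, $0\le\tau\le T$, be a curve independent of $A_0$ whose norm and speed are at most $C$. Put $\bar s=\pi_y(\bar\psi)$ and $\bar r=\bar s-p$, so that $\bar r_y=0$. Choose $\alpha$ so that $\bar z=A_0\bar\psi+\alpha e_y$ has softmax $\bar s$.

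**Lemma C.1.** *Uniformly in $\tau$,*
$$
|\alpha|\le C\Lambda,\qquad \|\bar r\|^2+\sum_{k\ne y}\bar s_k^2\le\frac CK,\qquad \mathrm{KL}(p\|\bar s)=\frac\varepsilon2\|\bar\psi\|^2+o(1),\qquad\|A_0^\top\bar r-\varepsilon\bar\psi\|\le C\sqrt{\frac nK}.
$$
*If $a$ is independent of $A_0$ and $\|a\|\le C$, then also $\langle\bar r,A_0a\rangle=\varepsilon\langle\bar\psi,a\rangle+o(1)$.*

*Proof.* Put $Z_k=\langle A_{0,k},\bar\psi\rangle$ and average over $k\ne y$. Then
$$
A_0^\top\bar r=\varepsilon\Big(\frac{\operatorname{avg}e^{Z_k}A_{0,k}}{\operatorname{avg}e^{Z_k}}-\operatorname{avg}A_{0,k}\Big),\qquad \mathrm{KL}(p\|\bar s)=\varepsilon\big(\log\operatorname{avg}e^{Z_k}-\operatorname{avg}Z_k\big).
$$
Conditionally on the curve, the summands are i.i.d., with $\mathbb Ee^{Z_k}=e^{\|\bar\psi\|^2/2}$ and $\mathbb Ee^{Z_k}A_{0,k}=e^{\|\bar\psi\|^2/2}\bar\psi$.

Each centered vector average, and its $\tau$-derivative, has second moment $O(n/K)$. For the scalar averages the bound is $O(1/K)$; this includes $\operatorname{avg}e^{2Z_k}$ and the projections on $a$. The inequality $\sup_\tau\|H_\tau\|\le\|H_0\|+\int\|H_\tau'\|\,d\tau$ and Markov's inequality make these estimates uniform in $\tau$. They also give $\sup_\tau|Z_y|\le C$. Finally, $e^{\alpha+Z_y}=\frac{1-\varepsilon}\varepsilon\sum_{k\ne y}e^{Z_k}$, which bounds $\alpha$. ∎

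### C.2 Arbitrary predictions

The next lemma holds simultaneously for all predictions, so it applies to the trained network. For $s=\operatorname{smx}(z)$, let
$$
S=\langle s-\bar s,z-\bar z\rangle=\mathrm{KL}(s\|\bar s)+\mathrm{KL}(\bar s\|s).
$$

**Lemma C.2.** *Uniformly in $\tau$ and $s$:*

(a) *For every set $I$ of classes, $\|A_0^\top((s-\bar s)1_I)\|\le C\sqrt S+C\sqrt n\,\|(s-\bar s)1_I\|$.*

(b) *For $a$ as in Lemma C.1, $|\langle s-\bar s,A_0a\rangle|\le C\sqrt S$.*

(c) *Suppose $K/n\to\infty$, and let $m=\lceil n/\log^{3/2}(K/n)\rceil$. Let $I$ consist of $y$ and the $m$ other classes on which $s$ is largest. Then $m\log(eK/m)=o(n)$ and*
$$
\|A_0^\top((s-\bar s)1_{I^c})\|\le C\sqrt S+o(1)(1+S).
$$

*Proof.* The weighted Pinsker inequality (Bolley and Villani, 2005, Theorem 2.1) states that, for every vector $\xi$,
$$
\sum_k|\xi_k||s_k-\bar s_k|\le\sqrt2\Big(1+\log\sum_k\bar s_ke^{\xi_k^2}\Big)^{1/2}\mathrm{KL}(s\|\bar s)^{1/2}.
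$$
Suppose $|\xi|_*\le C$ and $|\xi_y|\le C$. Cauchy–Schwarz and Lemma C.1 give $\sum_k\bar s_ke^{c\xi_k^2}\le C$. After rescaling $\xi$, we obtain $\sum_k|\xi_k||s_k-\bar s_k|\le C\sqrt S$. Taking $\xi=A_0a$ proves (b).

By Lemma A.1, every unit $\sigma\in\mathbb R^{n+1}$ satisfies $A_0\sigma=\xi+\zeta$ with $|\xi|_*\le4$ and $\|\zeta\|\le C\sqrt n$. Since $|\xi_y|\le C\sqrt\Lambda$, we can move this coordinate into $\zeta$. Pairing with $(s-\bar s)1_I$ and maximizing over $\sigma$ proves (a).

For (c), note that $\log(K/m)\sim\log(K/n)\to\infty$. Therefore
$$
m\log(eK/m)=o(n)\qquad\text{and}\qquad n=o\big(m\log^2(K/m)\big).
$$
Let $s_{(j)}$ be the $j$-th largest probability of a wrong class, and let $E_j$ be the set of the $j$ largest. Lemma C.1 gives $\bar s(E_j)\le C\sqrt{j/K}$. The Donsker–Varadhan inequality gives
$$
s(E)\log\big(1+1/\bar s(E)\big)\le\mathrm{KL}(s\|\bar s)+\log2
$$
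for every nonempty set $E$. Hence $js_{(j)}\le C(1+S)/\log(K/m)$ for $j\le\sqrt{mK}$. For larger $j$, use $js_{(j)}\le1$. Summing,
$$
\sum_{j>m}s_{(j)}^2\le\frac{C(1+S)^2}{m\log^2(K/m)}+\frac2{\sqrt{mK}}=o(1/n)(1+S)^2.
$$
Together with $\|\bar s1_{I^c}\|^2\le C/K$ and part (a), this proves (c). ∎

### C.3 The initial fitting phase

Let $z^\circ_i$ be the logits $\bar z$ of Section C.1 for the label $y_i$ and the initial features of $x_i$. Lemma C.1 gives $\mathcal C(z^\circ)\le C$.

**Lemma C.3.** *There is $t_1\le\sqrt n$ such that $\|\theta_t-\theta_0\|\le C\Lambda$ for $t\le t_1$ and*
$$
\mathcal L(\theta_{t_1})\le\mathcal C(z^\circ)+C\beta\Lambda^2+o(1).
$$
*Moreover, for all $t\ge 0$ and with constants independent of $\beta$,*
$$
\|\theta_t-\theta_0\|^2\le C\big(\min(t,1/\beta)+\Lambda^2\big). \tag{10}
$$

*Proof.* By (9), some $\theta^\circ$ within $C\Lambda$ of $\theta_0$ has logits $z^\circ$. Let $t_1$ be the first time at which $\mathcal L(\theta_t)\le\mathcal L(\theta^\circ)+n^{-1/20}$. For $R=C\Lambda$, the last term of (8) is $O(n^{-1/12})$. So before $t_1$, the quantity $\|\theta_t-\theta^\circ\|^2$ decreases at rate at least $n^{-1/20}$. This proves the first claims, with $t_1\le C\Lambda^2n^{1/20}\le\sqrt n$.

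For $t\ge t_1$, energy dissipation gives $\|\theta_t-\theta_{t_1}\|^2\le t\mathcal L(\theta_{t_1})$ and $\beta\|\theta_t-\theta_0\|^2\le2\mathcal L(\theta_{t_1})$. Use the first bound when $t\le1/\beta$ and the second otherwise. ∎

### C.4 The slow time scale

Put $\tau=t/n$, $\tau_1=t_1/n$ and $X=(\theta-\theta_0)/\sqrt n=(X_\vartheta,X_A)$. Primes on time-dependent quantities denote $d/d\tau$. The gradient flow becomes
$$
X_\vartheta'=-\sum_iD_i^\top A^\top r_i-n\beta X_\vartheta,\qquad X_A'=-\sqrt n\sum_ir_i\psi_i^\top-n\beta X_A,\qquad\mathcal L'=-\|X'\|^2. \tag{11}
$$
Let $G=\sqrt n\,\nabla Q=\sum_iD_i^\top\psi_i$ and $v=1+\sqrt n\,\|r\|$. If the feature Gram matrix is bounded below and $n\beta\|X_A\|\le C$, the equation for $X_A$ gives
$$
v\le C(1+\|X'\|). \tag{12}
$$

We will compare $\theta$ with a reference $\bar\theta=(\bar\vartheta,A_0)$, where $\bar\vartheta$ is independent of $A_0$. Put $\rho=\|\theta-\bar\theta\|/\sqrt n$. Apply Sections C.1 and C.2 to each training input, and from now on write $S=\sum_iS_i$. We have
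$$
z_i-\bar z_i=A_0(\psi_i-\bar\psi_i)+(A-A_0)\psi_i-\alpha_ie_{y_i}. \tag{13}
$$
Since $\bar r_i$ vanishes at $y_i$, Lemma C.1 gives, for $\rho\le1$,
$$
\langle\bar r_i,z_i-\bar z_i\rangle=\varepsilon\langle\bar\psi_i,\psi_i-\bar\psi_i\rangle+O\big(\rho\sqrt{n/K}\big). \tag{14}
$$

## D Proof of Theorem 3.2

### D.1 Leaving the lazy regime

Assume $\min(K,1/\beta)\ge\gamma n$ and take the constant reference $\bar\theta=\theta_0$, so that $\bar z=z^\circ$. We work while $\rho\le\rho_0$, where the constant $\rho_0\le1$ is small enough to keep the feature Gram matrix bounded below.

**Step 1: the displacement is $O(\tau)$.** Convexity and (14) give $\mathcal C(z)\ge\mathcal C(z^\circ)-C\rho$. By Lemma C.3 and (11),
$$
\int_{\tau_1}^\tau\|X'\|^2\le C\rho(\tau)+o(1).
$$
Cauchy–Schwarz gives $\rho\le\sqrt{C\tau\rho}+o(1)$, so $\rho\le C\tau+o(1)$. Thus $\rho$ stays below $\rho_0$ for $\tau\le c$. By (12), $\int_{\tau_1}^\tau v\le C\tau+o(1)$.

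**Step 2: the predictions stay close to the reference.** Pair (13) with $s_i-\bar s_i$. Lemma C.2(a) and $\sqrt n\|s_i-\bar s_i\|\le Cv$ give
$$
S\le C\big(\rho+\Lambda/\sqrt n\big)\big(\sqrt S+v\big).
$$
Hence $\sqrt S\le(C\sqrt\rho+o(1))v$. Lemmas C.1 and C.2(a) then also give $\|A^\top r_i\|\le Cv$.

**Step 3: the direction $D_iG$ is continuous.** Each of $\sqrt n\,\bar B_i^l\bar\psi_i$ and $\sqrt n\,\bar F_i^l\bar G$ is a linear combination, with bounded coefficients, of finitely many vectors covered by the Master Theorem. Their $\ell_4$ norms are therefore at most $Cn^{1/4}$. Lemma A.2 gives $\|\Delta^l\|_4\le C\sqrt\rho\,n^{1/4}$. Hölder's inequality in (6) and then in (5) yields
$$
\|G-\bar G\|+\|D_iG-a_i\|\le C\sqrt\rho,\qquad\text{where }a_i:=\bar D_i\bar G.
$$

**Step 4: the decay rate.** By (11), $Q'=-\sum_i\langle D_iG,A^\top r_i\rangle+O(\rho)$. Expand
$$
\langle D_iG,A^\top r_i\rangle=\langle A_0a_i,\bar r_i\rangle+\langle A_0a_i,s_i-\bar s_i\rangle+\langle a_i,(A-A_0)^\top r_i\rangle+\langle D_iG-a_i,A^\top r_i\rangle .
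$$
The vectors $a_i$ are independent of $A_0$. By Lemma C.1, the first terms sum to $\varepsilon\|\bar G\|^2+o(1)=\varepsilon\kappa_n+o(1)$. The other three are bounded by $(C\sqrt\rho+o(1))v$, by Lemma C.2(b) and Steps 2 and 3. Integrate from $\tau_1$ using Step 1. Since $Q$ changes by $o(1)$ before $\tau_1$, this proves (2).

**Step 5: the rate is positive.** The components of $\bar G$ that belong to the bias $b^L$ give
$$
\kappa_n\ge\frac1n\sum_j\Big(\sum_i(\phi\phi')(u_j^L(x_i))\Big)^2\to\mathbb E\Big(\sum_i(\phi\phi')(U_i)\Big)^2.
$$
Here $U$ is a centered Gaussian vector. Because of the bias, its support contains all constant vectors. On these the integrand is not identically zero, since $\phi^2$ is not constant. By continuity the expectation is positive.

If $\min(T_n,K,1/\beta)$ is not $o(n)$, it exceeds $\gamma n$ along a subsequence for some $\gamma>0$. For a small fixed $\tau$, (2) shows that some $\psi_i$ moves by a constant before time $T_n$. Since $\psi_i$ is a block of $\nabla f_\theta(x_i)_k$, training is not lazy.

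### D.2 Staying in the lazy regime

If $\min(T_n,1/\beta)=o(n)$, laziness follows from (10) and Lemma A.3. By passing to subsequences, it remains to treat $K=o(n)$ with $n\beta\le C$.

Put $t_2=\sqrt{n(K+\sqrt n)}=o(n)$. For $t\in[t_1,t_2]$, let
$$
\ell(t)=\sqrt K+\Lambda+\int_{t_1}^t\|\dot\theta\|.
$$
Energy dissipation gives $\ell^2=o(n)$. The Gram matrix is therefore bounded below, and $\|r\|\le C(\dot\ell+\beta\ell)$.

Let $z_i^*$ be the multiple of $e_{y_i}$ whose softmax is $p_i$. Since $\|A_0\|_{\rm op}\le C\sqrt n$ and $\|f_{\theta_0}(x_i)\|\le C\sqrt K$, we have $\|z-z^*\|\le C\ell$. Convexity gives $\mathcal C(z)\le\langle r,z-z^*\rangle$, so
$$
\mathcal L\le C\ell\dot\ell+C\beta\ell^2=C\ell\dot\ell+o(1).
$$

Fix $\eta>0$. While $\mathcal L\ge\eta$, this gives $\mathcal L\le C\ell\dot\ell$. As $\dot{\mathcal L}=-\dot\ell^2$, the product $\mathcal L\,\ell^{1/C}$ is nonincreasing. Hence $\ell\le C_\eta\ell(t_1)$ and $\dot{\mathcal L}\le-c_\eta/(K+\Lambda^2)$. It follows that $\mathcal L(\theta_{t_2})\le\eta$ for large $n$.

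Thus $\|\theta_t-\theta_{t_2}\|^2\le\eta T_n$ for $t_2\le t\le T_n$. Since $\eta$ is arbitrary, the displacement is $o(\sqrt n)$, and training is lazy. ∎

## E Proof of Theorem 4.1

We first bound the backpropagated signals along activation decay. We then show that the trained network follows this flow. Throughout, $\bar\vartheta$ solves (3), so that $\bar X'=(-\varepsilon\bar G,0)$.

### E.1 Regularity of activation decay

**Lemma E.1.** *There is $T>0$, which is arbitrary if $L=1$, such that the following holds uniformly in $\tau\le T$. We have $\|\bar X\|\le C$, the Gram matrix of the $\bar\psi_i$ is bounded below, and for each fixed $M\ge1$,*
$$
\operatorname{tail}_M(\sqrt n\,\bar B_i^l\bar\psi_i)\le Ce^{-cM^2}+o(1). \tag{15}
$$

*Proof for $L=1$.* The vector field in (4) is $C^1$ with linear growth. Thus $\sup_{\tau\le T}\|w_\tau\|\le C(1+\|w_0\|)$. The bound on $\bar X$ and (15) follow from the law of large numbers.

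The empirical Gram matrix is Lipschitz in $\tau$, so it converges uniformly to that of $\mathcal K_\tau$. The flow map of (4) is a homeomorphism, so $w_\tau$ has full support. A null vector $\lambda$ of the limiting matrix would satisfy $\sum_i\lambda_i=0$ and $\sum_i\lambda_i\phi(\langle w,\tilde x_i\rangle)=0$ for all $w$. It would then be a null vector at $\tau=0$, contrary to Assumption 1. Continuity in $\tau$ gives a uniform lower bound.

*Proof for general $L$.* Since $\|G\|\le C$ near $\vartheta_0$, the first two claims hold for small $T$. They also hold for the Euler scheme with any step $h$ dividing $T$. We prove (15) for this scheme, with constants independent of $h$.

Index the pairs (training input, step) by $\mu,\nu$, and compare indices by their step. Write $x^l=\phi(u^l)$, $g^l=\sqrt nB^l\psi$ and $\delta^l=\phi'(u^l)\odot g^l$. Summing the updates gives
$$
u^l_\mu=A^l_0\psi^{l-1}_\mu-\varepsilon h\sum_{\nu<\mu}\langle\psi^{l-1}_\nu,\psi^{l-1}_\mu\rangle\,\delta^l_\nu,
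$$
$$
g^l_\mu=\frac{(W_0^{l+1})^\top\delta_\mu^{l+1}}{\sqrt n}-\varepsilon h\sum_{\nu<\mu}\frac{\langle\delta_\nu^{l+1},\delta_\mu^{l+1}\rangle}n\,x^l_\nu\quad(l<L),\qquad g_\mu^L=x_\mu^L.
$$
The coefficients in both sums are $O(h)$ by Lemma A.2. By the Master Theorem, the limit variables $U,\Gamma,H$ of $u,g,\delta$ satisfy
$$
U^l_\mu=\hat U^l_\mu+\sum_{\nu<\mu}\mathsf a^l_{\mu\nu}H^l_\nu,\qquad\Gamma^l_\mu=\hat\Gamma^l_\mu+\sum_{\nu\le\mu}\mathsf b^l_{\mu\nu}\phi(U^l_\nu),\qquad H^l_\mu=\phi'(U^l_\mu)\Gamma^l_\mu .
$$
The hatted variables are centered Gaussians of variance at most $C$, and
$$
\mathsf a^{l+1}_{\mu\nu}=\mathbb E\frac{\partial\phi(U^l_\mu)}{\partial\hat\Gamma^l_\nu}+O(h),\qquad\mathsf b^{l-1}_{\mu\nu}=\mathbb E\frac{\partial H^l_\mu}{\partial\hat U^l_\nu}+O(h).
$$
At the two ends, $\mathsf a^1_{\mu\nu}=O(h)$, $\mathsf b^L$ is the identity, and $\hat\Gamma^L=0$.

We claim that, for a large constant $C_1$ and for $T$ with $TC_1^L$ small,
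$$
|\mathsf a^l_{\mu\nu}|\le C_1^lh,\qquad\sum_\nu|\mathsf b^l_{\mu\nu}|\le C_1^{L-l}. \tag{16}
$$
We argue by induction in the order of computation, with constants $C$ independent of $C_1$. Suppose (16) holds for the coefficients computed so far. Let $m_U$ and $m_\Gamma$ be the largest sub-Gaussian norms of the variables $U^l$ and $\Gamma^l$ that these coefficients define. Then
$$
m_U\le C+CTC_1^lm_\Gamma,\qquad m_\Gamma\le CC_1^{L-l}(1+m_U),
$$
so $m_\Gamma\le CC_1^{L-l}$.

Omit the layer index, and let $\partial$ be a directional derivative in the hatted variables. We have
$$
|\partial U_\mu|\le|\partial\hat U_\mu|+C_1^lh\sum_{\nu<\mu}|\partial H_\nu|,\qquad|\partial H_\mu|\le C|\partial\hat\Gamma_\mu|+C\big(C_1^{L-l}+|\Gamma_\mu|\big)\max_{\nu\le\mu}|\partial U_\nu|.
$$
The discrete Gronwall inequality gives
$$
\max_{\nu\le\mu}|\partial U_\nu|\le\Big(\max_\nu|\partial\hat U_\nu|+CC_1^lh\sum_\nu|\partial\hat\Gamma_\nu|\Big)\mathcal M,\qquad\mathcal M=\exp\Big(CC_1^lh\sum_{\nu<\mu}\big(C_1^{L-l}+|\Gamma_\nu|\big)\Big).
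$$
The exponent has sub-Gaussian norm at most $CTC_1^L$, so $\mathbb E\mathcal M^2\le4$.

Taking $\partial=\partial/\partial\hat\Gamma_\nu$ gives $|\mathsf a^{l+1}_{\mu\nu}|\le CC_1^lh$. Taking $\partial=\sum_\nu\pm\,\partial/\partial\hat U_\nu$ with arbitrary signs gives $\sum_\nu|\mathsf b^{l-1}_{\mu\nu}|\le CC_1^{L-l}$. Choosing $C_1\ge C$ closes the induction. All $\Gamma^l_\mu$ are therefore uniformly sub-Gaussian, and (15) holds for the Euler scheme.

Finally, let $\rho_h\sqrt n$ be the distance between the flow and the linearly interpolated scheme. Apply (6) and (7) with the Euler iterate as base point and any truncation level $M'\ge1$. This gives
$$
\rho_h'\le CM'(\rho_h+h)+Ce^{-cM'^2}+o(1).
$$
Hence $\sup\rho_h\le Ce^{CM'}(h+e^{-cM'^2})+o(1)$. By (6) and (7) again, a bound of the same form holds for $n^{-1/2}$ times the distance between the vectors $g^l$ of the flow and of the scheme. It becomes arbitrarily small if we choose $M'$ large and then $h$ small. Since $\operatorname{tail}_M$ is Lipschitz, (15) passes to the flow. ∎

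### E.2 Closeness to activation decay

Let $Y=X-\bar X$, so that $\rho=\|Y\|$. By Lemma C.3, $\rho=o(1)$ on $[0,\tau_1]$. We work from $\tau_1$ until $T$, or until $\rho$ first reaches a small constant $\rho_0$. On this interval the Gram matrix is bounded below by Lemma E.1. Lemma C.3, (11) and (12) then give
$$
\int v\,d\tau\le C. \tag{17}
$$
Fix $M\ge1$. The constants below do not depend on $M$.

**Step 1: the derivative of the distance.** By (11),
$$
\tfrac12(\rho^2)'=-\sum_i\big\langle r_i,\ AD_iY_\vartheta+(A-A_0)\psi_i\big\rangle+\varepsilon\sum_i\langle\bar\psi_i,\bar D_iY_\vartheta\rangle .
$$
Define the Taylor remainders
$$
R_i=D_iY_\vartheta-(\psi_i-\bar\psi_i),\qquad \bar R_i=\bar D_iY_\vartheta-(\psi_i-\bar\psi_i).
$$
Both have norm at most $C\rho$. By (13),
$$
AD_iY_\vartheta+(A-A_0)\psi_i=(z_i-\bar z_i)+A_0R_i+\alpha_ie_{y_i}+(A-A_0)D_iY_\vartheta .
$$
Paired with $r_i$, the last two terms contribute at most $v(o(1)+C\rho^2)$. In the first two, write $r_i=\bar r_i+(s_i-\bar s_i)$ and use (14), Lemma C.1 and $n/K\to0$. We obtain
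$$
\tfrac12(\rho^2)'\le-S+\varepsilon\sum_i\langle\bar\psi_i,\bar R_i-R_i\rangle-\sum_i\langle A_0^\top(s_i-\bar s_i),R_i\rangle+v\big(C\rho^2+o(1)\big). \tag{18}
$$

**Step 2: remainders against vectors with light tails.** Suppose $a\in\mathbb R^{n+1}$ satisfies
$$
\|a\|\le C,\qquad\max_l\operatorname{tail}_M(\sqrt n\,\bar B_i^la)\le Ce^{-cM^2}+o(1). \tag{19}
$$
The difference $\psi_i-\bar\psi_i$ is the average of $D_iY_\vartheta$, with $D_i$ evaluated along the segment from $\bar\vartheta$ to $\vartheta$. So (6) and (7) give
$$
|\langle a,R_i\rangle|+|\langle a,\bar R_i\rangle|\le CM\rho^2+Ce^{-cM^2}+o(1). \tag{20}
$$
By Lemma E.1, this applies to $a=\bar\psi_i$. It therefore bounds the first sum in (18).

**Step 3: the most probable classes.** Take $m$ and the sets $I_i$ from Lemma C.2(c). We claim that (19) holds for $a=n^{-1/2}A_0^\top\sigma$, uniformly over $\tau\le T$ and over unit vectors $\sigma$ with at most $m+1$ nonzero entries.

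Condition on $\vartheta_0$. Apply Lemma A.1 to each set of $m+1$ columns of $A_0^\top$, with $B$ equal to the identity or a constant multiple of $\bar B_i^l$, and with $\lambda=3m\log(eK/m)=o(n)$. There are at most $(eK/m)^{m+1}$ such sets, and $m\ge n^{3/4}$. A union bound therefore covers all of them at all points of a time grid of mesh $1/n$. Between grid points, (6) shows that $\bar B_i^l$ changes by $O(n^{-1/2})$ in operator norm. This proves the claim.

Since $\sqrt n\|s_i-\bar s_i\|\le Cv$, (20) now gives
$$
\big|\langle A_0^\top((s_i-\bar s_i)1_{I_i}),R_i\rangle\big|\le Cv\big(M\rho^2+e^{-cM^2}+o(1)\big).
$$

**Step 4: the remaining classes.** Lemma C.2(c) and $\|R_i\|\le C\rho$ give
$$
\sum_i\big|\langle A_0^\top((s_i-\bar s_i)1_{I_i^c}),R_i\rangle\big|\le C\rho\sqrt S+o(1)(1+S)\le\tfrac12S+C\rho^2+o(1).
$$

**Step 5: conclusion.** Inserting Steps 2–4 into (18) yields
$$
(\rho^2)'+S\le Cv\big(M\rho^2+e^{-cM^2}+o(1)\big).
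$$
By Gronwall's inequality and (17),
$$
\sup\rho^2+\int S\,d\tau\le Ce^{CM}\big(e^{-cM^2}+o(1)\big).
$$
Let $n\to\infty$ and then $M\to\infty$. The right side tends to zero, so $\rho$ does not reach $\rho_0$ before $T$, and the first assertion follows. The second follows from Pinsker's inequality and $\tau_1\to0$. ∎

## F Proof of Corollary 4.2

(a) For one hidden layer,
$$
\hat\Theta(x,x')_{kk}=\hat{\mathcal K}(x,x')+\langle\tilde x,\tilde x'\rangle\,\frac1n\sum_{j=1}^nA_{kj}^2\,\phi'(u_j(x))\phi'(u_j(x')).
$$
By Theorem 4.1 and Cauchy–Schwarz, replacing $\theta$ by $(\bar\vartheta,A_0)$ changes both kernels by $o(1)$. After this replacement the neurons are i.i.d., and the law of large numbers applies.

(b) Write $u_i=\langle w_\tau,\tilde x_i\rangle$. Along (4),
$$
\tfrac12(\|w_\tau\|^2)'=-\varepsilon\sum_iu_i\,\phi(u_i)\phi'(u_i).
$$
For tanh and spanning inputs, this is negative unless $w_\tau=0$. Hence $w_\tau\to0$, and dominated convergence gives both limits.

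(c) The linearized network has logits $A_0\psi^{\rm lin}+(A-A_0)\psi_0$, where $\psi^{\rm lin}=\psi_0+D_0X_\vartheta$. Let $\bar\psi^{\rm lin}$ be the features obtained by running (3) with $\psi^{\rm lin}$ in place of $\psi$ in the definition of $Q$. They are independent of $A_0$ and have bounded norm and speed.

Lemma C.3 and Step 1 of Section E.2 apply to this model, with a constant Gram matrix and with all Taylor remainders equal to zero. They give $\frac12(\rho^2)'\le-S+o(1)v$. So the linearized predictions approach $\pi_{y_i}(\bar\psi_i^{\rm lin})$ in the time-averaged sense of Theorem 4.1, for every $T$.

The linearized features cannot collapse. For every parameter value,
$$
\sum_i\big(\|\psi_i^{\rm lin}\|^2-1\big)\ge c_*-o(1),\qquad c_*:=\mathbb E\min_{\omega\in\mathbb R^{d+1}}\sum_i\big(\phi(u_i)+\phi'(u_i)\langle\omega,\tilde x_i\rangle\big)^2,
$$
where now $u_i=\langle w_0,\tilde x_i\rangle$. Since $N>d+1$, there is $\lambda\ne0$ with $\sum_i\lambda_i\tilde x_i=0$. As $\phi(u)/\phi'(u)=\sinh(2u)/2$, the minimum can vanish only if $\sum_i\lambda_i\sinh(2u_i)=0$. This function of $w_0$ is not identically zero, because the frequencies $\pm\tilde x_i$ are distinct. Thus $c_*>0$.

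By (b), we can choose $T$ so that $\sum_i(\mathcal K_\tau(x_i,x_i)-1)\le c_*/4$ on $[T-1,T]$. On that interval,
$$
\sum_i\|\bar\psi_i-\bar\psi_i^{\rm lin}\|^2\ge c_*/4-o(1).
$$
For each $\tau$, the law of large numbers over the classes gives
$$
\big\|\pi_{y_i}(\bar\psi_i)-\pi_{y_i}(\bar\psi_i^{\rm lin})\big\|_1=\varepsilon\,\big\|\mathcal N(\bar\psi_i,I)-\mathcal N(\bar\psi_i^{\rm lin},I)\big\|_{L^1}+o(1).
$$
The sum of these Gaussian distances over $i$ is bounded below by a positive constant. Integrating over $[T-1,T]$ and using the two time-averaged approximations proves the claim. ∎
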